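# The Value of Ancillary Adaptation in Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear model with a known error distribution the optimal design does not depend on the parameters, yet it can be improved by adapting to ancillary statistics. The improvements proved so far are of second order and amount to a bounded number of observations. This work asks how large the improvement can be when all designs and all estimators are allowed, and gives three answers.

First, in general there is no limit. For any function $\Gamma$ there is an error density, arbitrarily close to the normal in total variation, for which a two-stage design with $n$ observations estimates the slope of a straight line more accurately than every fixed design with $\Gamma(n)$ observations, for all large $n$. For any $M$ there is a density for which four adaptive observations beat $M$ fixed ones.

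Second, for log-concave errors a fixed design with $Cn\log^2 n$ observations matches every adaptive design with $n$. The constant does not depend on the density, the dimension, the design region or the norm defining the loss. One logarithm is necessary.

Third, under the entropy form of the $D$-criterion, and with no shape or smoothness condition on the errors, adding $n$ fixed points to a pilot design recovers a fraction $1-1/e$ of the information gained by any ancillary design with $n$ observations. This fraction is sharp.

## 1. Introduction

Two samples of the same size from a location family need not be equally informative. Fisher [7] observed that the configuration of a sample, although its distribution is free of the parameter, determines how precisely that sample locates the parameter. Efron and Hinkley [6] showed that in regular problems this conditional precision is summarized by the observed information. Lane [10, 11] turned the observation into a principle of design: if the data arrive sequentially, the configuration seen so far can guide the next run. In a linear model this improves on the classical optimal design, even though nothing about the parameter has to be learned in order to find that design.

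The purpose of this work is to determine how much the principle can be worth. The measure of worth is the number of observations that a fixed design needs in order to match an adaptive one.

### 1.1. The Model

The responses are
$$y_t=x_t^T\beta+\varepsilon_t,\qquad t=1,\dots,n.$$
Here $\beta\in\mathbb R^p$ is unknown, and the regression vectors $x_t$ are chosen from a compact set $\mathcal X$ that spans $\mathbb R^p$. The errors are independent with a known density $f$.

A design is *adaptive* if $x_t$ is a measurable function of $y_1,\dots,y_{t-1}$ and of an independent randomizer $U$. It is *fixed* if $x_t$ depends on $U$ alone. The sample size is always set in advance, so no gain reported below comes from a stopping rule.

### 1.2. Optimal Design

Fisher information is an asymptotic measure of precision, and for many error laws it is infinite. Designs are therefore compared by risk. For a seminorm $\|\cdot\|$ on $\mathbb R^p$ let
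$$R^{\rm ad}(n)=\inf\sup_\beta \mathrm E_\beta\|\hat\beta-\beta\|^2,$$
where the infimum is over all adaptive designs with $n$ observations and all estimators. Define $R^{\rm fix}(n)$ in the same way over fixed designs. The Euclidean norm gives the $A$-criterion, $|c^T\beta|$ gives the $c$-criterion, and a maximum of linear forms gives simultaneous estimation. The $D$-criterion is treated in Section 4.

### 1.3. Conditioning in Linear Models

Suppose that the first $p$ design points, called the *pilot*, are prescribed and linearly independent. Let $\tilde\beta$ interpolate their responses, and put $a_t=y_t-x_t^T\tilde\beta$. A design is *ancillary* if each later point depends only on $U$ and the earlier residuals $a_s$.

By induction, $\mathcal A=(U,a_{p+1},\dots,a_n)$ and the design points are then functions of $U$ and the errors, so their distribution is free of $\beta$. The design proposed in [11] is of this kind, as is every adaptive design constructed here. For an equivariant estimator following such a design, the risk is the expectation of the conditional mean square error given $\mathcal A$.

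### 1.4. Adaptive Designs

Adaptation can give large gains when the best design depends on the parameter, as in sparse recovery [8] and best-arm identification [19]; see [2] for limits on such gains. For linear estimation with additive normal errors it gives nothing. Kadane, Wasilkowski and Woźniakowski [9] proved this in an average-case framework that also permits data-dependent sample sizes. They gave examples in that framework where adaptation is much more powerful once their assumptions on the noise fail.

For the present model, the closest results are those of Lane. In [11] the saving converges to a constant proportional to the squared statistical curvature of $f$. Nonlinear models are considered in [12], and a second-order improvement in Loewner order in [13]. Stopping rules give related second-order gains [22]. Fixed designs for nonregular errors are studied in [16]. These results do not bound what the best adaptive design can do, and [11] leaves open whether it pays to leave the support of the fixed optimal design.

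Section 2 shows that in general no bound exists, even for a straight line. Sections 3 and 4 give dimension-free bounds for log-concave errors and for the $D$-criterion. Section 5 shows how close those bounds are to the truth. Proofs of the theorems are in Section 7.

## 2. An Adaptive Design with Unbounded Efficiency

In this section the model is
$$y=\beta_0+\beta_1z+\varepsilon,\qquad z\in[0,1],$$
and $\|\beta\|=|\beta_1|$.

### 2.1. The Design

The idea is easiest to describe by writing the errors in a large base $\Lambda$. In a block of $N$ digits, all but one are drawn from a sparse, irregular comb. The remaining digit is nearly zero, and its random position is called the *key* of that error.

The unknown intercept shifts every digit by an unknown amount, and a limited number of draws from a shifted comb look uniform. The shift is exposed only at a key. Two replicates reveal a key, and a design point matched to that key moves the slope into the exposed digit. A fixed design can be matched to only a few of the $N$ positions.

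Let $\mathbb T=\mathbb R/\mathbb Z$. The error law built in Section 7.1 comes with integers $Q,\Lambda,N$, a finite set $\mathcal C\subset\mathbb T$ and a width $h>0$. Define
$$\mathcal S_j=\{v\in\mathbb R:\operatorname{dist}(\Lambda^jQv,\mathcal C)\le 3h\},\qquad \mathcal S=\bigcup_{j=1}^N\mathcal S_j,$$
where distance is measured in $\mathbb T$.

**Algorithm 1.** Fix $n\ge4$ and $B\ge1$.

1. Observe $y_1$ at $z=0$ and $y_2$ at $z=1$, and put $\tilde\beta_1=y_2-y_1$. Take further observations at $z=0$ until there are $\lfloor n/2\rfloor$ there.
2. Let $j$ be the least index such that $y_s-y_t\in\mathcal S_j$ for two distinct observations at $z=0$. Put $j=1$ if there is none. Take all remaining observations at $z^*=h/(BQ\Lambda^j)$.
3. Find the first pair, with $s$ at $z^*$ and $t$ at $0$, for which
$$\Lambda^jQ(y_s-y_t-\tilde\beta_1z^*)=c+v \pmod 1,\qquad c\in\mathcal C,\quad |v|\le2h.$$
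Report $\hat\beta_1=\tilde\beta_1+Bv/h$, with $v=0$ if there is no such pair.

The design makes a single adaptive decision, based on differences of replicates.

### 2.2. Efficiency Results

**Theorem 2.1.** *For every integer $M\ge2$ and every $r>0$ there is a bounded error density on $[0,1]$ for which*
$$R^{\rm ad}(4)\le r\qquad\text{and}\qquad R^{\rm fix}(M)\ge(20M)^{-2}.$$
*The first bound is attained by Algorithm 1.*

The density in Theorem 2.1 depends on $M$. The next theorem gives a separation at every large sample size for a single density.

**Theorem 2.2.** *Let $f_0$ be any density, let $0<w\le1$, and let $\Gamma:\mathbb N\to\mathbb N$ be any function. There are a density $g$ on $[0,1]$ and numbers $r_n\to0$ such that the following hold for the error density $f=(1-w)f_0+wg$.*

*(a) Algorithm 1 with $n$ observations, and parameters depending on $n$, satisfies*
$$\inf_\beta \mathrm P_\beta\{|\hat\beta_1-\beta_1|\le r_n\}\to1.$$

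*(b) Uniformly over all fixed designs with $\Gamma(n)$ observations and all estimators,*
$$\inf_\beta \mathrm P_\beta\{|\hat\beta_1-\beta_1|\le \Gamma(n)\,r_n\}\to0.$$

For example, take $f_0$ normal, $w=0.01$ and $\Gamma(n)=2^{2^n}$. Every 95% confidence interval of fixed width based on $2^{2^n}$ nonadaptive observations is then eventually more than $2^{2^n}$ times as long as one based on $n$ adaptive observations.

**Remark 1.** An adaptive design confined to $d$ points can be reproduced from a fixed design with $n$ observations at each of them. Hence restricting adaptation to the support of the fixed optimal design, as in [11], can lose an arbitrarily large factor.

## 3. Efficiency under Log-Concave Errors

The class of log-concave densities contains the normal, logistic, Laplace, extreme-value, exponential and uniform laws. It contains models with infinite Fisher information, and the statistical curvature is not bounded over it. Nevertheless the value of adaptation is uniformly small.

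**Theorem 3.1.** *There is an absolute constant $C$ such that, for every log-concave $f$, every $p$, every design region, every seminorm and every $n\ge\max(p,2)$,*
$$R^{\rm fix}\big(\lceil Cn\log^2n\rceil\big)\le R^{\rm ad}(n).$$

The designs used for the left side are deterministic. The estimator is weighted least squares applied to bias-corrected maximum likelihood estimates from groups of replicates. Section 5 shows that $\log^2n$ cannot be replaced by $o(\log n)$.

The proof represents a log-concave error, up to a small total variation error, as a normal error with random mean and variance. Small variances occur only as often as the Hellinger modulus of $f$ allows. If the means and variances are revealed, a run of the adaptive design becomes a weighted normal experiment. A typical run can then be matched by replication.

## 4. Conditional Information

Consider an ancillary design $\xi$, and let $T=\beta-\tilde\beta$. The error of any equivariant estimator differs from $-T$ by a function of $\mathcal A$. All such estimators therefore have the same conditional entropy
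$$\mathcal H(\xi)=\mathsf h(T\mid\mathcal A),$$
where $\mathsf h$ denotes differential entropy.

For normal errors $\mathcal H(\xi)$ is a constant minus half the expected log determinant of the information matrix. It is thus an exact conditional version of the $D$-criterion. The improvement over the pilot,
$$G(\xi)=\mathsf h(T)-\mathcal H(\xi),$$
is Lindley's information [17].

**Theorem 4.1.** *Assume $\int f|\log f|<\infty$ and $\mathrm E\log(1+|\varepsilon|)<\infty$. Let $\xi$ be any ancillary design with $n$ observations.*

*(a) For every $k$ there is a fixed design $\xi_k$, consisting of the same pilot and $k$ further points, with*
$$G(\xi_k)\ge(1-e^{-k/n})\,G(\xi).$$

*(b) Some fixed design with at most $2n\{2+\log(1+3G(\xi)/p)\}$ observations has conditional entropy at most $\mathcal H(\xi)$.*

The quantity $e^{G(\xi)/p}$ is the factor by which $\xi$ improves the precision of the pilot, per coordinate. By (b), adaptation saves at most an iterated logarithm of that factor.

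The form of (a) is familiar from submodular maximization [21] and its stochastic version [3]. What makes it valid here is ancillarity: the points visited by $\xi$ are independent of the parameter.

## 5. Illustrative Examples

Both examples use the treatment model, in which $\mathcal X$ consists of the $p$ coordinate vectors and the pilot observes each treatment once.

*Uniform errors: one logarithm is necessary in Theorem 3.1.* Let the errors be uniform on $[0,1]$ and use the maximum norm.

After the pilot, sample each treatment in turn until its range is at least $3/4$. This takes no longer than waiting for an error below $1/8$ and then for one above $7/8$, a wait with mean 16. With $n=18p$, all treatments are therefore completed with probability tending to one as $p\to\infty$. The midrange minus $1/2$ then errs by at most $1/8$, and it never errs by more than $1/2$. Thus
$$R^{\rm ad}(18p)\le 1/64+o(1).$$

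A fixed design with at most $\frac14p\log_2p$ observations gives at most $\frac12\log_2p$ of them to each of at least $p/2$ treatments. Each such treatment has all its errors in $[0,1/2]$ with probability at least $p^{-1/2}$, so with probability tending to one some treatment does. Under a uniform prior on a cube whose side tends to infinity, its posterior is uniform on an interval of length at least $1/2$. The minimax risk is therefore at least $1/48-o(1)$. A fixed design needs order $n\log n$ observations to match the adaptive one.

*Two-component errors: Theorem 4.1(a) is sharp.* Let an error be uniform on $[0,1]$ with probability $1-q$, and uniform on $[3,3+s]$ with probability $q<1/2$, where $s\le1$. Call errors of the second kind precise. Let $S$ be the number of treatments that receive a precise error. For every ancillary design,
$$\mathcal H=-\log(1/s)\,\mathrm ES+O(1), \tag{1}$$
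with a remainder bounded in terms of $n$ and $p$.

To see this, reveal the kind of each error, which changes the entropy by at most $n\log2$. Then $T$ is conditionally uniform on a box. Give a side nominal length $s$ if its treatment has a precise error, and nominal length 1 otherwise. The ratio of actual to nominal length lies between $\min_tu_t$ and 1, where $u_t$ is the relative position of $\varepsilon_t$ in its interval. The $u_t$ are independent and uniform, which proves (1). Hence $G/\log(1/s)\to\mathrm ES-pq$ as $s\to0$.

Now sample each treatment in turn until two of its responses differ by at least 2, that is, until both kinds of error have occurred. The mean wait is $(1-q)/q+q/(1-q)<1/q$. With $n=p+\lceil p/q\rceil$ it follows that $\mathrm ES-pq\sim p(1-q)$ as $p\to\infty$. For a fixed design with $k$ points beyond the pilot, concavity gives
$$\mathrm ES-pq\le p(1-q)\{1-(1-q)^{k/p}\}.$$
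Take $k=\lfloor\lambda n\rfloor$, and let $s\to0$, $p\to\infty$ and $q\to0$ in that order. The resulting upper bound on the ratio of the two gains tends to $1-e^{-\lambda}$, for every $\lambda>0$. This is a regression form of the covering example used for stochastic submodular functions [3].

## 6. Discussion

The value of adapting to ancillary statistics is not inherently of second order. It can exceed any function of the sample size in the simplest regression model, and it can grow with the dimension even for uniform errors. It is limited by the shape of the error law in Theorem 3.1, and by the criterion in Theorem 4.1. Theorems 2.2 and 4.1 are compatible because information about remote digits of $\beta$ lowers entropy without shortening a confidence interval.

The densities of Section 2 are highly oscillatory and must be known exactly. They mark the limit of any general theory and are not proposed as models for data. For log-concave errors the worst factor is located between $\log n$ and $\log^2n$, but its exact order is not determined here. It is also open whether a constant factor suffices for quadratic criteria, and whether Theorem 3.1 extends to unimodal errors.

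## 7. Technical Details

Total variation distance, half the $L^1$ distance, is written $\mathrm{TV}$. The notation of Sections 7.5 and 7.6 is independent of that of Sections 7.1–7.4.

### 7.1. Construction of the Error Law

**Lemma 7.1.** *Let $M\ge2$ and $Q\ge1$ be integers, and let $0<\delta<1/2$. There exist integers $N,\Lambda$, a width $h\in(0,1)$, a finite set $\mathcal C\subset\mathbb T$ whose points are more than $6h$ apart, and a random pair $(\varepsilon,J)\in[0,1]\times\{1,\dots,N\}$ with the following properties.*

*(i) The variable $\varepsilon$ has a bounded density, which gives mass $1/Q$ to each interval $[i/Q,(i+1)/Q]$, $0\le i<Q$. The set $\mathcal S$ has measure at most $\delta$ in every interval of unit length.*

*(ii) Let $(\varepsilon',J')$ be an independent copy. With probability at least $1-\delta$,*
$$J\ne J',\qquad \operatorname{dist}\{\Lambda^{J'}Q(\varepsilon-\varepsilon'),\mathcal C\}\le\delta h,\qquad \varepsilon-\varepsilon'\notin\mathcal S_j\ \text{ for all } j\notin\{J,J'\}.$$

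*(iii) For each design $z\in[0,1]^m$ with $m\le M$ there is a law $\bar P$ with this property. Let $b\in[0,1]^2$, let $V$ be uniform on $[0,1]^2$, and let $\beta=b+V/Q$. If the errors are independent copies of $\varepsilon$, the marginal law of the responses is within*
$$\delta+m(b_0+b_1+3/Q)$$
*of $\bar P$ in total variation.*

The density is a Riesz product, a classical device of Fourier analysis. Compton and Valiant [4] used a uniform density with random gaps to separate testing from location estimation, and the comb below plays a similar role.

One identity is used repeatedly. If $u_1,\dots,u_N$ are trigonometric polynomials on a torus, of degree less than $\Lambda$ in each variable, then
$$\int\prod_{i=1}^Nu_i(\Lambda^iy)\,dy=\prod_{i=1}^N\int u_i. \tag{2}$$
Indeed, $\sum_ik_i\Lambda^i=0$ with integers $|k_i|<\Lambda$ forces every $k_i$ to vanish.

**Proof.** Choose $N\ge8M^4/\delta$, and then $\alpha\in(0,1)$ so small that
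$$N\sqrt{2\alpha}+2\alpha\le\delta/2,\qquad\{(1+\alpha)^N-1\}^{1/2}\le\delta/4.$$

*Step 1: the comb.* Identify $\mathbb T$ with $[1,2)$. For a large integer $\nu$ put
$$\mathcal C=\{\sqrt{i/\nu}:\nu\le i<4\nu\},\qquad h=\alpha/(30\nu).$$
The points of $\mathcal C$ are at least $1/(4\nu)>6h$ apart, and their $3h$-neighborhood has measure at most $\alpha$.

Let $\psi\ge0$ be continuous and 1-periodic, with mean 1, and supported within $\delta\alpha/30$ of the integers. Let $\chi_0$ be the density on $[1,2)$ proportional to $\psi(\nu v^2)$. It is supported within $\delta h/2$ of $\mathcal C$.

For a density $\chi$ on $\mathbb T$, write $\bar\chi(s)=\int\chi(v)\chi(v+s)\,dv$. If $(k,l)\ne(0,0)$ are integers and $s'\neq0$, the polynomial $kv^2+l(v+s')^2$ is not constant. Hence
$$\int_I \exp[2\pi \mathrm i\nu\{kv^2+l(v+s')^2\}]\,dv\to0\qquad(\nu\to\infty)$$
for every bounded interval $I$. For $0<s<1$, apply this with $s'=s$ on $[1,2-s)$ and with $s'=s-1$ on $[2-s,2)$. Approximating $\psi$ uniformly by trigonometric polynomials shows that the normalizing constant of $\chi_0$ tends to 1 and that $\bar\chi_0(s)\to1$. The functions $\bar\chi_0$ are uniformly bounded, so $\nu$ can be fixed with $\int\bar\chi_0^M\le1+\alpha$.

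Let $\kappa_0$ be the uniform density on $[-\delta h/2,\delta h/2]\subset\mathbb T$. Let $\chi$ and $\kappa$ be the Fejér means of $\chi_0$ and $\kappa_0$ of a degree $K\geq1$ so large that each is within $\alpha$ of the original in total variation. These are densities and trigonometric polynomials. Convolution with a density does not increase the $L^M$ norm, so
$$\int\bar\chi^m\le1+\alpha\qquad(m\le M). \tag{3}$$

*Step 2: the error law.* Put
$$D=M\cdot M!\,K^M,\qquad R=7QM(2K+1)^{M^2}/\delta,$$
and let $\Lambda>(RD)^2$ be a large integer. Let $J$ be uniform on $\{1,\dots,N\}$. Given $J=j$, let $e\in[0,1)$ have density
$$\kappa(\Lambda^je)\prod_{i\ne j}\chi(\Lambda^ie),$$
which integrates to one by (2). Set $\varepsilon=(W+e)/Q$, where $W$ is independent and uniform on $\{0,\dots,Q-1\}$. Since $N\alpha\le\delta$, (i) holds.

Condition on $J$. By (2), each Fourier coefficient of the law of $\Lambda^je$ equals, once $\Lambda$ is large, that of $\kappa$ if $j=J$ and that of $\chi$ otherwise. These laws therefore converge weakly as $\Lambda\to\infty$. Also $\Lambda^jQ(\varepsilon-\varepsilon')=\Lambda^j(e-e')$ modulo 1.

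If $j\notin\{J,J'\}$, the limiting density of this difference is $\bar\chi$. By (3) and the Cauchy–Schwarz inequality, it gives mass at most $\sqrt{2\alpha}$ to the $3h$-neighborhood of $\mathcal C$. If $j=J'\neq J$, the limit lies within $\delta h$ of $\mathcal C$ with probability at least $1-2\alpha$. The sets involved are finite unions of arcs. Hence the failure probability in (ii) is at most $1/N+\delta/2+o(1)$, and $\Lambda$ can be fixed so that (ii) holds.

*Step 3: reduction of (iii) to the torus.* Given $V$ and the $e_t$, the integer parts $\lfloor Qy_t\rfloor$ are the independent variables $W_t$, each shifted by at most $Q(b_0+b_1)+3$. Replacing them by independent unshifted copies costs at most $m(b_0+b_1+3/Q)$ in total variation. The fractional parts are
$$Y_t=\Theta+\theta z_t+e_t\pmod1,$$
where $\Theta$ is uniform on $\mathbb T$ and $\theta$ is independent and uniform on $[Qb_1,Qb_1+1]$. It suffices to show that the law of $Y$ is within $\delta$ of its law when $b_1=0$.

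*Step 4: positions without a key can be removed.* Condition on the keys $J_1,\dots,J_m$, and let $I$ be the set of their values. Put $u_{ti}=\kappa$ if $J_t=i$, and $u_{ti}=\chi$ otherwise. Integrating out $\Theta$ by (2), the density of $Y$ given $\theta$ is
$$p_\theta(y)=\prod_{i=1}^NF_i\{\Lambda^i(y-\theta z)\},\qquad F_i(y)=\int_{\mathbb T}\prod_{t=1}^mu_{ti}(y_t-s)\,ds.$$
Each $F_i$ is a density on $\mathbb T^m$ of degree at most $K$ in each variable. For $i\notin I$ we have $\int F_i^2=\int\bar\chi^m\le1+\alpha$.

Write $p_\theta=q_\theta\Pi$, where $q_\theta$ is the product over $i\in I$. By (2), $q_\theta$ is a density and
$$\int|p_\theta-q_\theta|\le\Big\{\int q_\theta(\Pi-1)^2\Big\}^{1/2}=\Big\{\prod_{i\notin I}\int F_i^2-1\Big\}^{1/2}\le\delta/4. \tag{4}$$

*Step 5: a fixed design has few scales.* Let $\mathcal Z$ be the set of nonzero values of $|k^Tz|$ with $k\in\{-K,\dots,K\}^m$. We claim that $\log\mathcal Z$ is covered by $m$ intervals of length $\log D$.

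Otherwise, covering greedily from the top produces $k^0,\dots,k^m$ with $|z^Tk^i|>D|z^Tk^{i+1}|>0$. By Cramer's rule these $m+1$ vectors satisfy a nontrivial relation $\sum_ic_ik^i=0$ with integers $|c_i|\le M!K^M$. In $\sum_ic_iz^Tk^i$ the first nonzero term exceeds the sum of the others in absolute value. This is a contradiction.

Call the keys *good* if, for all $v,v'\in\mathcal Z$,
$$\Lambda^iv\notin[1/R,R]\quad(i\in I),\qquad \frac{\Lambda^iv}{\Lambda^jv'}\notin[1/R,R]\quad(i,j\in I,\ i\ne j).$$
Since $\Lambda>(RD)^2$, each covering interval excludes at most one value of each $J_t$. Each ordered pair of intervals excludes at most one value of each difference $J_s-J_t$, $s\ne t$. The keys are therefore good except with probability $(M^2+M^4)/N\le\delta/4$.

*Step 6: good keys hide $b_1$.* Expand each factor of $q_\theta(y)$ in its Fourier series. There are at most $(2K+1)^{M^2}$ terms, each of modulus at most 1. Each depends on $\theta$ through $e^{-2\pi \mathrm i\omega\theta}$, where
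$$\omega=\sum_{i\in I}\Lambda^ik_i^Tz,\qquad k_i\in\{-K,\dots,K\}^m.$$
Suppose the keys are good. Either every summand is smaller than $1/R$ in modulus, or the largest exceeds $R$ and is more than $R$ times each of the others. Thus $|\omega|\le M/R$ or $|\omega|\ge R/2$.

The averages of $e^{-2\pi \mathrm i\omega\theta}$ over $[Qb_1,Qb_1+1]$ and over $[0,1]$ therefore differ by at most
$$\min\{2\pi Q|\omega|,\,2/(\pi|\omega|)\}\le2\pi QM/R.$$
By the choice of $R$, the two averages of $q_\theta$ are within $\delta/2$ in total variation. Two applications of (4) add $\delta/4$, and keys that are not good add $\delta/4$. This proves (iii). $\square$

### 7.2. Analysis of Algorithm 1

**Lemma 7.2.** *Suppose each error is drawn independently either from the law of Lemma 7.1, in which case it is called marked, or from a density that gives mass at most $\tau$ to every set $c\pm\mathcal S$, $c\in\mathbb R$. Let $\pi_0$ be the probability that there are fewer than two marked errors at $z=0$ or none in the second stage. Then, for every $\beta$,*
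$$\mathrm P_\beta\{|\hat\beta_1-\beta_1|>B\delta\}\le n^2(\delta+\tau)+\pi_0+\mathrm P\{|\varepsilon_2-\varepsilon_1|>B\}.$$

**Proof.** The errors, indexed by time, are independent whatever the design. Outside an event of the stated probability, all of the following hold:

- there are enough marked errors in both stages;
- $|\tilde\beta_1-\beta_1|\le B$;
- every ordered pair of marked errors satisfies Lemma 7.1(ii);
- no other pair of errors has its difference in $\mathcal S$.

Two marked errors at $z=0$ ensure that step 2 finds an index $j$. Whichever pair produced $j$, both of its errors are marked and one has key $j$. Call that observation $t^*$. No other observation has key $j$.

The statistic in step 3 equals
$$\Lambda^jQ(\varepsilon_s-\varepsilon_t)+h(\beta_1-\tilde\beta_1)/B.$$
It is within $2h$ of $\mathcal C$ when $s$ is marked and $t=t^*$, so a pair is found. Any pair found has $\varepsilon_s-\varepsilon_t\in\mathcal S_j$. Hence $s$ is marked, $t=t^*$, and the first term is within $\delta h$ of $\mathcal C$. Since the points of $\mathcal C$ are more than $6h$ apart,
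$$|v-h(\beta_1-\tilde\beta_1)/B|\le\delta h.$$
This gives $|\hat\beta_1-\beta_1|\le B\delta$. $\square$

### 7.3. Proof of Theorem 2.1

Use the density of Lemma 7.1 with $Q=40M$ and $\delta\le1/40$. Run Algorithm 1 with $n=4$ and $B=1$. The error never exceeds 3, so Lemma 7.2 bounds the risk by $\delta^2+144\delta$. This is at most $r$ for small $\delta$.

For a fixed design, consider the two priors $\beta=b+V/Q$ with $b=(0,0)$ and $b=(0,1/(4M))$. By Lemma 7.1(iii), the two laws of the data are within
$$2\delta+6/40+1/4\le0.45$$
in total variation. The slopes under the two priors are at least $9/(40M)$ apart. Every estimator therefore errs by at least $9/(80M)$ with average probability at least $1/4$. Its Bayes risk is at least $\frac14\{9/(80M)\}^2\ge(20M)^{-2}$. The priors do not depend on the design, so the bound covers randomized fixed designs. $\square$

### 7.4. Proof of Theorem 2.2

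Enlarging $\Gamma$ only strengthens the statement, so assume that it is nondecreasing with $\Gamma(n)\ge n$. Put $M_\ell=\Gamma(4^{\ell+1})$, $g_0=f_0$ and $Q_0=1$. For $\ell=1,2,\dots$ we choose $Q_\ell$ and $\delta_\ell$, and obtain a density $g_\ell$ and a set $\mathcal S^\ell$ from Lemma 7.1 with parameters $(M_\ell,Q_\ell,\delta_\ell)$.

First take $Q_\ell\ge2Q_{\ell-1}$ so large that, with $\rho_\ell=9\ell/Q_\ell$,
$$M_\ell\rho_\ell\le2^{-\ell},\qquad M_\ell\,\mathrm{TV}\{g_i,g_i(\cdot-v)\}\le2^{-\ell}\quad(i<\ell,\ |v|\le\rho_\ell). \tag{5}$$
This is possible because translation is continuous in $L^1$.

Also take $Q_\ell$ so large that $g_\ell$ will give mass at most $2\delta_i$ to every set $c\pm\mathcal S^i$ with $1\le i<\ell$. This is possible by Lemma 7.1(i), since such a set meets $[0,1]$ in a bounded number of intervals of total length at most $\delta_i$.

Next take $\delta_\ell$ so small that
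$$2\delta_\ell\le M_\ell^{-3},\qquad \ell\delta_\ell\le1/(Q_\ell M_\ell).$$
Require also that any set with measure at most $\delta_\ell$ in every unit interval has mass at most $M_\ell^{-3}$ under each of $g_0,\dots,g_{\ell-1}$. Integrability of these densities permits this.

Define $g=\sum_{\ell\ge1}2^{-\ell}g_\ell$. For $4^\ell\le n<4^{\ell+1}$ put $r_n=1/(Q_\ell M_\ell)$.

*Part (a).* Run Algorithm 1 with the parameters of $g_\ell$ and with $B=\ell$. An error is marked with probability $w2^{-\ell}$. Since $nw2^{-\ell}\to\infty$, we have $\pi_0\to0$. By construction $\tau\le M_\ell^{-3}$, $n\le M_\ell$ and $B\delta_\ell\le r_n$. Lemma 7.2 gives (a).

*Part (b).* Fix a design with at most $M_\ell$ observations. Label each observation by the component $g_j$ that produced its error, and condition on the labels. Let $m_j$ be the number with label $j$. For $j\ge\ell$, let $\bar P^j$ be the law given by Lemma 7.1(iii) for those observations.

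For $k=0,\dots,\ell-1$ define
$$\beta^{(j)}=(0,5k/Q_\ell)+\sum_{i=\ell}^jV^i/Q_i\qquad(j\ge\ell-1),$$
where the $V^i$ are independent and uniform on $[0,1]^2$. The $k$th prior is the law of $\beta^{(\infty)}$. Note that $\beta_0^{(j)}+\beta_1^{(j)}+3/Q_\ell\le\rho_\ell\le1$.

Let $\mathcal P_j$ be the law under which responses with labels at most $j$ are generated with parameter $\beta^{(j)}$, while those with each label $i>j$ are drawn independently from $\bar P^i$. Only finitely many labels occur, so $\mathcal P_j$ converges in total variation to the law of the data under the $k$th prior.

For $j\ge\ell$, pass from $\mathcal P_j$ to $\mathcal P_{j-1}$ in two moves. First replace $\beta^{(j)}$ by $\beta^{(j-1)}$ for labels below $j$. Each mean changes by at most $2/Q_j\le\rho_j$, so by (5) this costs at most $2^{-j}$. Then condition on $\beta^{(j-1)}$ and apply Lemma 7.1(iii) to label $j$. This costs at most $\delta_j+m_j\rho_\ell$.

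Finally, replacing $\beta^{(\ell-1)}$ by $0$ in $\mathcal P_{\ell-1}$ costs at most $2^{-\ell}$. Summing, and using $\delta_j\le2^{-j}$, the $\ell$ laws of the data all lie within $6\cdot2^{-\ell}$ of a single law.

Under the $k$th prior, an estimate within $1/Q_\ell$ of the slope lies in
$$[(5k-1)/Q_\ell,\,(5k+3)/Q_\ell].$$
These intervals are disjoint. The probability of such an estimate, averaged over $k$, is therefore at most $1/\ell+6\cdot2^{-\ell}$. The bound survives averaging over the labels and over any randomization of the design. Since $\Gamma(n)r_n\le1/Q_\ell$, (b) follows. $\square$

### 7.5. Proof of Theorem 3.1

Take the upper semicontinuous version of $f$, and put
$$\rho(v)=\int\sqrt{f(u)f(u-v)}\,du,\qquad H=1-\rho.$$
The function $\rho$ is even and continuous, tends to zero at infinity, and is log-concave by Prékopa's theorem [23]. In particular $H$ is nondecreasing on $[0,\infty)$. The triangle inequality for Hellinger distance gives $H(jv)\le j^2H(v)$ for positive integers $j$. Consequently
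$$H(v)\ge\frac{v^2}{4d^2}H(d)\quad(0<v\le d),\qquad\rho(v)\le\rho(d)^{v/d}\quad(v\ge d). \tag{6}$$

The main tool is the following decomposition. Nested minorants of the kind used in its proof appear in the Bernoulli factory literature [20, 14]. Other approximate conversions between error laws are studied in [18].

**Lemma 7.3.** *Let $\xi_1,\dots,\xi_K$ be independent and symmetric. Put $B_0=0$ and $B_k=\xi_1+\dots+\xi_k$, and suppose $|B_k|\le d_k$. There is a pair $(W,\kappa)\in\mathbb R\times\{0,\dots,K\}$, independent of the $\xi_k$, such that $W+B_\kappa$ has density $f$ and*
$$\mathrm P(\kappa<k)\le8H(d_k)\qquad(1\le k\le K).$$

**Proof.** Let $\lambda$ range over the affine majorants of $\log f$, and let $\lambda'$ denote the slope of $\lambda$. Define
$$g_k(u)=\inf_\lambda\frac{e^{\lambda(u)}}{\mathrm Ee^{\lambda'B_k}}.$$
Then $g_0=f$. Moving an expectation inside the infimum and using symmetry gives $\mathrm Eg_{k+1}(u-\xi_{k+1})\le g_k(u)$. Thus the functions
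$$\mu_k=g_k-\mathrm Eg_{k+1}(\cdot-\xi_{k+1})\quad(k<K),\qquad\mu_K=g_K$$
are nonnegative, and the sum $\sum_k\mathrm E\mu_k(\cdot-B_k)$ telescopes to $f$. Let $(W,\kappa)$ have joint density $\mu_k(w)$. Then $W+B_\kappa$ has density $f$, and $\mathrm P(\kappa\ge k)=\int g_k$.

Write $f_\pm(u)=f(u\pm d_k)$. Since $\mathrm Ee^{\lambda'B_k}\le\cosh(\lambda'd_k)$,
$$g_k(u)\ge\inf_\lambda\frac2{e^{-\lambda(u+d_k)}+e^{-\lambda(u-d_k)}}\ge\frac{2f_+(u)f_-(u)}{f_+(u)+f_-(u)},$$
with $0/0=0$. Therefore
$$\mathrm P(\kappa<k)\le\int\frac{(f_+-f_-)^2}{2(f_++f_-)}\le\int(\sqrt{f_+}-\sqrt{f_-})^2=2H(2d_k)\le8H(d_k).\qquad\square$$

Return to the theorem. Fix $r>0$ with $r^2>R^{\rm ad}(n)$, and an adaptive procedure with maximum risk at most $r^2$. Append $p$ fixed linearly independent points, so that there are $N=n+p\le2n$ observations. Below, $C$ denotes absolute constants.

*Step 1: passing to normal errors.* Choose $d_1>0$ with $H(d_1)=1/(200N)$, and put $d_k=2^{k-1}d_1$. Let $K$ be the least integer with $2^{K-1}\ge200N$. By (6), $H(d_K)\ge1/2$.

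Put $L=2\log(40NK)$, and apply Lemma 7.3 with
$$\xi_k=\frac{d_k}{2\sqrt L}Z_k\mathbf 1\{|Z_k|\le\sqrt L\},$$
where the $Z_k$ are independent standard normal variables. Then $|B_k|\le d_k$.

Generate the $N$ errors independently in this way. Modify them by removing the truncations and replacing $\kappa$ by $\kappa'=\max(\kappa,1)$. The probability that any error changes is at most
$$2NKe^{-L/2}+8NH(d_1)=1/20+1/25<1/9.$$
By Markov's inequality, the procedure run with the modified errors satisfies $\mathrm P_\beta\{\|\hat\beta-\beta\|\le3r\}\ge7/9$ for every $\beta$.

Given $(W_t,\kappa'_t)$, the $t$th modified error is normal with mean $W_t$ and a variance $\sigma_t^2$ determined by $\kappa'_t$. Writing $D_t=d_{\kappa'_t}$, we have
$$D_t\le2\sqrt L\,\sigma_t. \tag{7}$$
For $k<K$, Lemma 7.3 gives $\mathrm P(\kappa'=k)\le8H(d_{k+1})\le32H(d_k)$. The final bound is trivially true for $k=K$ as well. Hence $\mathrm E\{1/H(D_t)\}\le32K$, and with probability at least $1/2$,
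$$\sum_{t=1}^N1/H(D_t)\le64NK. \tag{8}$$

*Step 2: selecting one run.* Give $\beta$ the normal prior with mean zero and covariance $\tau^2I$. Given the responses, $U$ and all the $(W_t,\kappa'_t)$, the posterior is normal with covariance $(\tau^{-2}I+\mathcal J)^{-1}$, where
$$\mathcal J=\sum_{t=1}^N\sigma_t^{-2}x_tx_t^T.$$
This holds for an adaptive design because the rule for choosing the points contributes no factor involving $\beta$ to the likelihood. The $\sigma_t$ take finitely many values, so the appended points ensure $\mathcal J\succeq\tau^{-2}I$ in every run once $\tau$ is large.

By Anderson's inequality [1], the normal probability of a symmetric convex set does not increase when the mean is moved from the origin or the covariance is enlarged. The posterior probability that $\|\hat\beta-\beta\|\le3r$ is therefore at most
$$\gamma(\mathcal J)=\mathrm P\{\|(2\mathcal J)^{-1/2}Z\|\le3r\mid\mathcal J\},$$
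where $Z$ is standard normal in $\mathbb R^p$. Thus $\mathrm E\gamma(\mathcal J)\ge7/9$, and $\gamma(\mathcal J)\ge1/2$ with probability at least $5/9$.

Since $5/9+1/2>1$, some run satisfies both $\gamma(\mathcal J)\ge1/2$ and (8). Fix its values of $x_t$, $D_t$ and $\sigma_t$. The $L^4$ norm of a seminorm of a centered Gaussian vector is at most an absolute constant times its median [15, Chapter 3], so
$$\mathrm E\|\mathcal J^{-1/2}Z\|^4\le Cr^4. \tag{9}$$

*Step 3: the fixed design.* Let $A\ge16$ be an absolute constant to be chosen. In the original model, take $m_t=\lceil AL/H(D_t)\rceil$ observations at $x_t$, for each $t\le N$. By (8), the total number is at most
$$N+64ANKL\le CAn\log^2n.$$

Let $\hat\eta_t$ be the midpoint of the set of maximum likelihood estimates of $\eta_t=x_t^T\beta$ from the $t$th group. The errors $\zeta_t=\hat\eta_t-\eta_t$ are independent, and their laws are free of $\beta$.

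If $\zeta_t\ge v>0$, log-concavity implies that the likelihood at $\eta_t+v$ is at least that at $\eta_t$. Markov's inequality for the square root of the likelihood ratio bounds the probability of this event by $\rho(v)^{m_t}$. The lower tail is treated in the same way. By (6) and (7),
$$\mathrm P(|\zeta_t|\ge v)\le2\exp\Big\{-\frac A{16}\min\Big(\frac{v^2}{\sigma_t^2},\frac{\sqrt L\,v}{\sigma_t}\Big)\Big\}.$$
Put $\theta=4/\sqrt A\le1$. At $v=\theta\sigma_tu(1+u/\sqrt L)$ the right side is at most $2e^{-u^2}$. Also $2e^{-(2+z)^2}\le\mathrm P(|Z_1|\ge z)$ for $z\ge0$. By quantile coupling we may therefore assume that
$$|\zeta_t|\le\theta\sigma_tG_tS,\qquad G_t=2+|Z_t|,\qquad S=1+\max_{s\le N}G_s/\sqrt L, \tag{10}$$
with independent standard normal $Z_t$. Since $L\ge\log(2N)$, we have $\mathrm ES^4\le C$.

*Step 4: the risk.* Use the estimator
$$\hat\beta=\mathcal J^{-1}\sum_t\sigma_t^{-2}x_t(\hat\eta_t-\mathrm E\zeta_t).$$
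With $v_t=\mathcal J^{-1}x_t/\sigma_t$, its error is $\sum_tv_t(\zeta_t-\mathrm E\zeta_t)/\sigma_t$.

Let $s_t$ be independent random signs. The contraction principle [15, Chapter 4] states that $\mathrm E\|\sum_ts_tc_tv_t\|^2$ is nondecreasing in each $|c_t|$. Symmetrization, this principle applied conditionally with (10), and the Cauchy–Schwarz inequality give
$$\mathrm E\|\hat\beta-\beta\|^2\le4\,\mathrm E\Big\|\sum_ts_tv_t\zeta_t/\sigma_t\Big\|^2\le4\theta^2(\mathrm ES^4)^{1/2}\Big(\mathrm E\Big\|\sum_ts_tG_tv_t\Big\|^4\Big)^{1/2}.$$
The vector $\sum_ts_t|Z_t|v_t$ is centered normal with covariance $\mathcal J^{-1}$. Its conditional expectation given the signs is $\sqrt{2/\pi}\sum_ts_tv_t$. Jensen's inequality and (9) therefore bound the last display by $C\theta^2r^2$.

Choose $A$ so that $C\theta^2\le1$, and let $r^2$ decrease to $R^{\rm ad}(n)$. $\square$

### 7.6. Proof of Theorem 4.1

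The assumptions on $f$ and the compactness of $\mathcal X$ make all the entropies below finite.

*Part (a).* Let $\xi_0$ be the pilot, and suppose the deterministic design $\xi_k$ has been chosen. Let $T$ be its pilot error and $D$ its vector of residuals. A further observation at $x$ has residual $x^TT+\varepsilon$, so it increases $G$ by
$$\Delta(x)=\mathsf h(x^TT+\varepsilon\mid D)-\mathsf h(\varepsilon).$$

Run the whole of $\xi$, including its own pilot, with fresh errors $\varepsilon_t'$, a fresh randomizer $U$, and $T$ in the role of the parameter. Denote its points by $x'_t$ and its responses by $Y_t=T^Tx_t'+\varepsilon'_t$.

The point $x_t'$ is a function of $(U,Y_{<t})$. Because $\xi$ is ancillary, it is also a function of $(U,\varepsilon'_{<t})$, and hence is independent of $(T,D,\varepsilon_t')$. The chain rule for mutual information gives
$$
\begin{aligned}
I(T;U,Y\mid D)&=\sum_{t=1}^n\{\mathsf h(Y_t\mid U,Y_{<t},D)-\mathsf h(\varepsilon)\}\\
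&\le\sum_{t=1}^n\{\mathsf h(Y_t\mid x'_t,D)-\mathsf h(\varepsilon)\}=\sum_{t=1}^n\mathrm E\Delta(x_t').
\end{aligned}
$$

Let $T'$ and $\mathcal A'$ be the pilot error and the ancillary statistic of the second experiment. Both $T-T'$ and $\mathcal A'$ are functions of $(U,Y)$, so
$$\mathsf h(T\mid U,Y,D)=\mathsf h(T'\mid U,Y,D)\le\mathsf h(T'\mid\mathcal A')=\mathcal H(\xi).$$
It follows that $I(T;U,Y\mid D)\ge G(\xi)-G(\xi_k)$. Some $x\in\mathcal X$ therefore has
$$\Delta(x)\ge\{G(\xi)-G(\xi_k)\}/n.$$
Add this point to obtain $\xi_{k+1}$. By induction $G(\xi)-G(\xi_k)\le(1-1/n)^kG(\xi)$, which proves (a).

*Part (b).* Take $k=\lceil n\log(1+3G(\xi)/p)\rceil$, so that $\mathcal H(\xi_k)\le\mathcal H(\xi)+p/3$. Run $\xi_k$ twice independently, with pilot errors $T_1,T_2$ and residuals $D_1,D_2$. The ancillary statistic of the combined design is equivalent to $(D_1,D_2,T_1-T_2)$.

For independent random vectors $X,Y$ in $\mathbb R^p$, the entropy power inequality [5] gives
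$$\mathsf h(X-Y)\ge\tfrac12\{\mathsf h(X)+\mathsf h(Y)\}+\tfrac p2\log2.$$
Applying it conditionally on $(D_1,D_2)$, the entropy of the combined design is
$$2\mathcal H(\xi_k)-\mathsf h(T_1-T_2\mid D_1,D_2)\le\mathcal H(\xi_k)-\tfrac p2\log2\le\mathcal H(\xi).$$
The combined design has $2(p+k)\le2n\{2+\log(1+3G(\xi)/p)\}$ observations. $\square$
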